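# Polynomial-Time Learning through Unknown Label Channels: Latent Circuits and Multiclass Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In many learning problems, the label depends on the concepts of interest only through an unknown random channel. A known invertible channel can be undone, but guessing an unknown one takes time exponential in the number of concepts. This paper removes that cost in two models, under arbitrary input distributions and with one noisy label per input. First, a Boolean circuit of any depth is learnable in polynomial time if its gates are unknown, polynomially bounded linear functions of the conditional label distribution. This is sharp: $s$ labels per input suffice when the gates are polynomials of degree $s$ in that distribution, and do not suffice for degree $s+1$ if one-way functions exist. Second, classes defined by conjunctions, decision tree leaves or low-degree equations are learnable in polynomial time under every unknown, polynomially conditioned noise matrix. The noise matrix can also be recovered when the classes overlap.

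## 1 Introduction

In a label channel model, an input $X$ is drawn from an arbitrary distribution $D$, and the learner sees $X$ together with one random label. Encode a label in $\{1,\dots,m\}$ as a standard basis vector $Y$, and write $g(x)=\mathbb E[Y\mid X=x]$. The basic form of the model is

$$g(x)=T\,w(x), \tag{1}$$

where $w(x)$ is a hidden probability vector and $T$ is an unknown stochastic matrix with linearly independent columns. If $T$ were known, multiplying $Y$ by a left inverse would give an unbiased estimate of $w(X)$. We ask whether efficient learning remains possible when nothing is known about $T$ except a bound on its conditioning.

We consider two instances. In the *latent circuit model*, some coordinates of $w(x)$ are proportional to the gate values $z_1(x),\dots,z_k(x)$ of an unknown circuit. The other coordinates are arbitrary functions of $x$. For example, a teacher may perform a long computation without writing it down, while each intermediate bit shifts the probabilities of the one token it emits. Circuits are hard to learn from their outputs and easy to learn from full transcripts. Here the learner sees no gate value, and does not know the wiring or which shift belongs to which gate.

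In the *multiclass label noise model*, $w(x)$ is the posterior distribution of the true class and $T$ is the noise matrix. For two classes, the classical remedy for unknown noise rates is a grid search. For $k$ classes, that grid has $\exp(\Omega(k^2))$ points.

The paper has four contributions. (i) We learn latent circuits of arbitrary depth in polynomial time. The predictor may abstain on an $\varepsilon$ fraction of inputs and is correct on all others. (ii) We prove a matching cryptographic lower bound on the number of labels needed per input. (iii) For classes supported on subcubes or low-degree varieties, we learn the classes and the noise matrix in time polynomial in the dimension and the number of classes, without diagonal dominance. (iv) We isolate the principle behind the algorithms: a calibrated predictor inherits every low-degree identity that is linear in $g$, including identities the learner does not know. To our knowledge, no polynomial-time algorithm was known for (i) or (iii).

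### 1.1 Notation

Inputs lie in $\mathcal X\subseteq[-1,1]^d$, and we allow any label $Y\in[-1,1]^m$. Running times suppress a polynomial factor in the bit length of an example. We write $[n]=\{1,\dots,n\}$, $e_i$ for a basis vector, and $\|\cdot\|$ for the Euclidean norm. For $G\subseteq\mathcal X$, put
$$\|f\|_G^2=\mathbb E\big[\mathbf 1_G(X)\|f(X)\|^2\big].$$
Expectations are over a fresh example, with all learned functions held fixed.

For a matrix $P$ of polynomials or numbers, $|P|$ is the sum of the absolute values of all coefficients of all entries. We have $|PQ|\le|P||Q|$. When all variables lie in $[-1,1]$, the operator norm of $P$ is at most $|P|$.

## 2 Related Work

Our algorithms use three known tools. The calibration loop is that of Hébert-Johnson et al. (2018), with tests that are polynomial in the prediction, as in Gopalan et al. (2022). Discarding points of high leverage goes back to outlier removal (Blum et al., 1998) and to regression with abstention (Strehl and Littman, 2007). The map $3v^2-2v^3$ is the majority-of-three restoring map of von Neumann (1956). What is new is their use to remove an unknown channel, and to do so at every depth.

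### 2.1 Learning with Intermediate Concepts

Rivest and Sloan (1994) learn circuits reliably when a teacher labels the gates one after another. Chain-of-thought supervision also exposes intermediate values (Wies et al., 2023; Malach, 2024), although mixing the transcripts of several teachers can restore hardness (Joshi et al., 2026). Daniely (2026) learns hierarchies of polynomial depth without knowing their order, given a separate label for each concept. He allows polynomial threshold gates, which we do not. For circuits of bounded fan-in, our result replaces all these labels by one draw from an unknown mixture.

Boix-Adserà (2024) assumes that intermediate concepts are linear functions of an accessible representation, and extracts decision trees. We treat general circuits and need only one noisy observation of the representation, but our hypothesis is improper. Ge et al. (2019) and Bakshi et al. (2019) undo an unknown full-rank mixture of one layer of ReLUs, under symmetric or Gaussian inputs.

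### 2.2 Label Noise

Efficient learning with unknown binary noise is classical (Angluin and Laird, 1988; Kearns, 1998). A known invertible noise matrix can be corrected (Patrini et al., 2017). Without invertibility, multiclass linear classification is hard for statistical queries (Diakonikolas et al., 2025).

Katz-Samuels et al. (2019) show that a full-rank mixture is identifiable up to permutation, and consistently estimable when each class has a region of its own. Their estimators optimize a ratio of empirical measures over a VC class, with no polynomial bound on running time. Other methods rely on selective classification (de Juan et al., 2026), or first estimate $g$ and then fit a simplex (Roberts et al., 2022; Bonnet-Guerrini et al., 2026). Theorem 3 adds an algebraic assumption on the class supports and obtains polynomial time. It does not require that $g$ itself be learnable.

## 3 Necessary Conditions

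The individual gates are not identifiable. The pairs $(x_1,\ x_1x_2)$ and $(x_1(1-x_2),\ x_1x_2)$ span the same functions, so they can produce the same data. We therefore aim to compute a function $h(x)$ from which the gates can be read in the same way as from $g(x)$.

This requires an assumption on how the gates are read from $g$. Suppose each training input comes with $s$ labels that are independent given the input.

**Theorem 1.** *Assume that one-way functions exist, and fix $s\ge1$. Consider polynomial-size circuits of fan-in two under the uniform distribution on $\{0,1\}^d$, whose output is a known multiple of one coordinate of $g$. Under either of the following promises, no $\mathrm{poly}(d)$-time learner with $s$ labels per input predicts the output with error at most $1/10$ and confidence $9/10$.*

1. *Every gate is a known polynomial in $g$ of degree $s+1$, with coefficient norm $\mathrm{poly}(d)$.*
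2. *Every gate is a linear function of $g$ with coefficient norm at most $B(d)$, where $B$ is any fixed function of order $d^{\omega(1)}$.*

*Proof sketch.* Encode each gate in the bias of a coin. Choose the bias pseudorandomly from one of two level sets of the Chebyshev polynomial of degree $s+1$. The two level sets have the same first $s$ moments, so $s$ tosses reveal nothing. For the second promise, use negligible biases. Full proofs of all results are in the Appendix. ∎

With one label per input, then, one cannot in general go beyond linear readouts of polynomial norm.

## 4 Sufficient Conditions

Fix a degree $r\ge1$. The learner knows an integer bound $B\ge\max(2,k,m)$. For the latent circuit model, let $z:\mathcal X\to\{0,1\}^k$ satisfy the following.

**(C1)** There is a matrix $A$, the *probe*, with $|A|\le B$ and $\|Ag-z\|_{\mathcal X}\le\nu$.

**(C2)** The gates split into blocks $z^1,\dots,z^L$. For each $\ell$ there are a matrix $M_\ell$ and a vector $b_\ell$ of polynomials of degree at most $r$ in $(x,z^1,\dots,z^{\ell-1})$, with $|M_\ell|+|b_\ell|\le B$, such that at every $x\in\mathcal X$,
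$$M_\ell z^\ell=b_\ell\qquad\text{and}\qquad \|M_\ell v\|\ge\|v\|\ \text{ for all } v.$$

The probe, the blocks and the polynomials are all unknown. Model (1) satisfies (C1) with $\nu=0$ whenever $w_i=z_i/K$ for $i\le k$. Take $K$ times the first $k$ rows of the pseudoinverse of $T$, which gives $|A|\le Kk\sqrt m/\sigma_{\min}(T)$.

Condition (C2) says that each block is the unique solution of a linear system built from earlier values. There are two main examples.

*Ordinary gates.* A gate of fan-in $r$ is a polynomial of degree at most $r$ in its inputs, so we may take $M_\ell=1$. Every circuit of fan-in two satisfies (C2) with $r=2$, whatever its depth.

*Selectors.* Let $q_1,\dots,q_n$ be polynomials such that at each input exactly one vanishes and the others have absolute value at least one. The indicators $v_j=\mathbf 1\{q_j=0\}$ solve
$$q_jv_j=0\quad(j\in[n]),\qquad \sum_jv_j=1. \tag{2}$$
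The matrix $M$ of this system satisfies $\|v\|_1\le2\|Mv\|_1$ for all $v$, so (C2) holds after scaling by $2(n+1)$. If $q_j$ counts the violated literals of a conjunction, it has degree one, however long the conjunction is.

For the label noise model, let $Z\in[k]$ be the true class. Let $t_1,\dots,t_k$ be the columns of the $m\times k$ matrix $T$.

**(C3)** The label is categorical with $\mathbb E[Y\mid X,Z]=t_Z$, and $T$ has a left inverse $A$ with $|A|\le B$.

**(C4)** There are unknown polynomials $q_1,\dots,q_k$ of degree at most $r$, with $|q_j|\le B$, such that $q_Z(X)=0$ almost surely.

**(C5)** Each anchor set $E_i=\{x:|q_j(x)|\ge1\text{ for all }j\ne i\}$ has probability at least a known $\mu>0$.

For instance, each class may be an arbitrary distribution on its own subcube, on the solutions of an $r$-CNF formula, or on an affine subspace. Where supports overlap, the posterior of $Z$ is unrestricted.

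## 5 Population Case

### 5.1 Background

Let $h:\mathcal X\to[-1,1]^m$ be a predictor and $\psi:\mathcal X\to[-1,1]^p$ a vector of tests. We say that $h$ is *$\tau$-calibrated for $\psi$ on $G$* if every entry of
$$\mathbb E[\mathbf 1_G\,(Y-h)\psi^\top]$$
has absolute value at most $\tau$. The tests may depend on $h$. The condition is linear in $Y$, so one label per input suffices to check it.

Given features $u:\mathcal X\to[-1,1]^n$, let $\Psi_t(u,h)$ list every monomial of degree at most $t$ in $u$, and every product of such a monomial with one coordinate of $h$.

### 5.2 Transferring Unknown Identities

**Proposition 1.** *Let $h$ be $\tau$-calibrated for $\Psi_{2t}(u,h)$ on $G$. For every matrix $N$ and vector $b$ of polynomials of degree at most $t$ in $u$, with $|N|+|b|\le\Lambda$,*
$$\|Nh-b\|_G\le\|Ng-b\|_G+\Lambda\sqrt\tau .$$

*Proof.* Let $\rho=Nh-b$. Since $\rho=(Ng-b)+N(h-g)$ and $g=\mathbb E[Y\mid X]$,
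$$\|\rho\|_G^2\le\|\rho\|_G\,\|Ng-b\|_G+\mathbb E\big[\mathbf 1_G\,(N^\top\rho)^\top(h-Y)\big].$$
The entries of $N^\top\rho$ are linear combinations of the tests, with total coefficient norm at most $\Lambda^2$. The last term is therefore at most $\Lambda^2\tau$. Solving the quadratic inequality gives the claim. ∎

The learner never finds $N$ or $b$. Nor does $g$ need to be close to a low-degree polynomial.

Suppose for the moment that $\tau=\nu=0$. If the earlier blocks are linear functions of a previous predictor $h'$, then $M_\ell z^\ell=b_\ell$ is an identity $Ng=b$ in the features $u=(x,h')$. A calibrated $h$ satisfies the same identity. The system has a unique solution, so the probe reads $z^\ell$ correctly from $h$. Repeating this step recovers all the blocks.

## 6 Estimation

With finite samples, each step can multiply the error, so the argument above reaches only shallow circuits. The map $S(v)=3v^2-2v^3$ squares small errors near $0$ and $1$. However, it needs a pointwise error bound, and Proposition 1 gives only a mean-square bound. We convert one into the other by abstaining on points of high leverage. Every estimate below uses fresh examples.

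**Algorithm 1: Calibrate**$(h\mapsto\psi_h,\ G,\ \tau)$

1. Set $h\leftarrow0$.
2. Estimate each entry of $\mathbb E[\mathbf 1_G(Y-h)\psi_h^\top]$ to accuracy $\tau/4$. If all estimates have magnitude at most $3\tau/4$, return $h$.
3. Otherwise choose an entry $(j,l)$ whose estimate has larger magnitude, with sign $\sigma$. Replace $h_j$ by $h_j+\frac\tau2\sigma\psi_{h,l}$, clipped to $[-1,1]$ and rounded toward zero to a multiple of $\tau^2/32$.
4. Return to step 2, aborting if more than $8m/\tau^2$ updates have been made.

**Algorithm 2: Filter**$(\psi,\ G,\ \tau,\ R)$

1. Compute an empirical estimate $\widehat\Sigma$ of $\mathbb E[\mathbf 1_G\psi\psi^\top]$ to accuracy $\tau$ in operator norm.
2. Set $\Gamma=\widehat\Sigma+2\tau I$ and return $\{x\in G:\psi(x)^\top\Gamma^{-1}\psi(x)\le R\}$.

Let $p\le(d+m+1)^{6r+1}$ be the length of $\Psi_{6r}(u,h)$ when $u$ has $d+m$ coordinates. For $\varepsilon\in(0,1/2)$, set
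$$\Lambda=3B^2(5B^3)^r,\qquad R=\frac{pB}{\varepsilon},\qquad \delta=\frac{\varepsilon}{12\Lambda R},\qquad\tau=\delta^4. \tag{3}$$

**Algorithm 3: Decode**

1. Set $h_0=0$ and $G_0=\mathcal X$.
2. For $\ell=1,\dots,B$, with $u_\ell(x)=(x,h_{\ell-1}(x))$:
   - $h_\ell\leftarrow\text{Calibrate}(h\mapsto\Psi_{6r}(u_\ell,h),\ G_{\ell-1},\ \tau)$;
   - $G_\ell\leftarrow\text{Filter}(\Psi_{6r}(u_\ell,h_\ell),\ G_{\ell-1},\ \tau,\ R)$.
3. Return $h=h_B$ and $G=G_B$.

**Theorem 2.** *There is a constant $c=c(r)$ with the following property. For confidence $1-\beta$, Decode runs in time $(dmB/\varepsilon)^c\,\mathrm{polylog}(1/\beta)$, and its outputs can be evaluated in that time. With probability at least $1-\beta$, we have $D(G)\ge1-\varepsilon$ and*
$$\|Ah(x)-z(x)\|_\infty\le\varepsilon\qquad\text{for every }x\in G.$$
*This holds simultaneously for all pairs $(z,A)$ satisfying (C1) and (C2) with $\nu\le(dmB/\varepsilon)^{-c}$.*

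If the probe of the output gate is known, as in Theorem 1, thresholding it at $1/2$ predicts the output without error on $G$. Every other gate is a halfspace in $h(x)$ on $G$, and can be fitted from clean labels by linear programming.

Given $s$ labels per input, the vector $(1,Y_1)\otimes\dots\otimes(1,Y_s)$ has conditional mean $(1,g)^{\otimes s}$. Using it as the label gives the converse of Theorem 1.

**Corollary 1.** *Fix $s$. Suppose that (C2) holds and that the gates are unknown polynomials of degree at most $s$ in $g$, with total coefficient norm at most $B$. Then the conclusion of Theorem 2, for the tensor label, is attainable in polynomial time from $s$ labels per input.*

A final layer of conjunctions or exact threshold gates of unbounded fan-in can also be handled, in mean square.

**Proposition 2.** *In the setting of Theorem 2, let $z'=\mathbf 1\{q(x,z)=0\}$, where $q$ has degree at most $r$, $|q|\le B$, and the nonzero values of $q(x,z(x))$ have magnitude at least one. Suppose that $\|a^\top g-z'\|_{\mathcal X}\le\nu$ with $|a|\le B$. With high probability, one more call to Calibrate returns $h'$ with $\|a^\top h'-z'\|_G^2\le\varepsilon$.*

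We turn to label noise. Applying Theorem 2 to a single selector gives the following.

**Corollary 2.** *Assume (C3) and (C4). Suppose that at each $x\in\mathcal X$ exactly one $q_j$ vanishes and the others have magnitude at least one. In time $\mathrm{poly}(d,B,1/\varepsilon,\log(1/\beta))$ one can learn, with probability $1-\beta$, a classifier that abstains with probability at most $\varepsilon$ and is otherwise correct, up to one fixed permutation of the classes.*

This covers decision trees of any depth with a distinct class at each leaf, under every polynomially conditioned noise matrix. The permutation is unavoidable because it can be absorbed into $T$.

When classes overlap, the system (2) no longer determines the posterior. It still determines the posterior on the anchor sets, which is enough to find $T$.

**Theorem 3.** *Assume (C3)–(C5). In time $\mathrm{poly}(d,B,1/\mu,1/\varepsilon,\log(1/\beta))$ one can compute vectors $\widehat t_1,\dots,\widehat t_k$ such that, with probability $1-\beta$, some permutation $\pi$ satisfies $\|\widehat t_i-t_{\pi(i)}\|\le\varepsilon$ for all $i$.*

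*Proof sketch.* By Proposition 1, a calibrated $h$ is close to $t_i$ on most of $E_i$. We also calibrate on small balls around sampled values of $h$. Every ball of substantial probability then has its center near the convex hull of the $t_i$, and each $t_i$ is near such a center. It remains to extract the vertices from these centers. ∎

Theorem 3 also applies to unlabeled samples from $m$ unknown mixtures of the classes: pool the samples and use the index of the sample as the label.

## 7 Discussion

The unknown channel causes no difficulty in these models because the concepts are specified by equations that are linear in $g$. The family of such equations is closed under a linear change of coordinates, and calibration enforces all of them at once.

Inequalities do not transfer in this way. Our results do not cover threshold gates of unbounded fan-in, and we leave open whether multiclass linear classifiers are learnable in polynomial time under every unknown, well-conditioned noise matrix. The permitted probe error is only inverse polynomial. The exponents in our running times are large and have not been optimized.

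## 8 Appendix

### 8.1 Necessary Conditions

**Proof of Theorem 1.** One-way functions give pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). These are efficiently computable keyed functions that no polynomial-time oracle algorithm distinguishes from random functions with non-negligible advantage. Let $f:\{0,1\}^d\to\{0,1\}$ be one, computed by a circuit with gates $z_1,\dots,z_k$, where $k=\mathrm{poly}(d)$.

A label is a pair $(i,y)$ with $i$ uniform in $\{0,\dots,k\}$. If $i=0$, then $y=f(x)$. Otherwise $y$ is a Bernoulli variable with mean $\theta_i(x)$. Thus $f=(k+1)g_{(0,1)}$ and $\theta_i=(k+1)g_{(i,1)}$.

*First promise.* Let $\omega:\{0,1\}^d\to\{0,\dots,s\}^k$ be pseudorandom with an independent key, and put
$$\theta_i(x)=\frac12+\frac14\cos\frac{\pi z_i(x)+2\pi\omega_i(x)}{s+1}.$$
The Chebyshev polynomial $C_{s+1}$ satisfies $C_{s+1}(\cos\alpha)=\cos((s+1)\alpha)$. Hence
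$$C_{s+1}(4\theta_i-2)=1-2z_i,$$
and the promise holds.

A successful learner predicts $f$ at a fresh input with probability at least $0.81$. Replace $\omega$ by a random function. The success probability changes by $o(1)$, since a distinguisher can choose the key of $f$ itself and run the whole experiment, sampling the coins to exponential precision.

With probability $1-o(1)$ the training inputs are distinct, so their values of $\omega$ are independent. Fix one input and the indices of its $s$ labels. The probability of any outcome is a factor depending on $f(x)$, times a product over $i$ of polynomials of degree at most $s$ in $\theta_i$.

Each of these polynomials is a trigonometric polynomial of degree at most $s$ in the angle. Its average over $s+1$ equally spaced angles equals its constant term, which does not depend on $z_i$. The $\omega_i$ are independent, so the law of the labels depends only on $f(x)$.

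The training set can therefore be simulated from pairs $(x,f(x))$. Predicting $f$ at a fresh input with probability $0.81-o(1)$ then contradicts pseudorandomness.

*Second promise.* Put $\theta_i=1/2+\lambda z_i$ with $\lambda=(k+1)/B(d)$. Then
$$z_i=\tfrac12B(d)\,\big(g_{(i,1)}-g_{(i,0)}\big).$$
Since $\lambda$ is negligible, polynomially many labels are within total variation $o(1)$ of those obtained with $\lambda=0$. These can again be simulated from pairs $(x,f(x))$. ∎

### 8.2 General Lemmas

Each algorithm estimates polynomially many means of bounded variables to inverse-polynomial accuracy. In Filter, entrywise accuracy $\tau/p$ suffices. By Hoeffding's inequality and a union bound, polynomially many examples make all estimates accurate with probability at least $1-\beta/2$. We work on this event, which does not refer to $z$ or $A$.

**Lemma 1.** *Calibrate does not abort, and it returns a predictor that is $\tau$-calibrated on $G$ for the tests of its last round.*

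*Proof.* Calibration follows from the stopping rule. At an update,
$$\sigma\,\mathbb E[\mathbf 1_G(g_j-h_j)\psi_{h,l}]\ge\tau/2 .$$
Before clipping, $\|g-h\|_G^2$ therefore decreases by at least $\tau^2/2-\tau^2/4$. Clipping cannot increase it, because $g_j\in[-1,1]$. Rounding increases it by at most $4\tau^2/32$. The net decrease is at least $\tau^2/8$, and the initial value is at most $m$. ∎

The predictor is evaluated by replaying the updates. Rounding keeps all bit lengths polynomial.

**Lemma 2.** *The set $G'$ returned by Filter satisfies $D(G\setminus G')\le p/R$. For every constant matrix $C$ and every $x\in G'$,*
$$\|C\psi(x)\|^2\le R\big(\|C\psi\|_G^2+3\tau|C|^2\big).$$

*Proof.* Let $\Sigma=\mathbb E[\mathbf 1_G\psi\psi^\top]$, so that $\Sigma+\tau I\preceq\Gamma\preceq\Sigma+3\tau I$. Then
$$\mathbb E[\mathbf 1_G\psi^\top\Gamma^{-1}\psi]=\operatorname{tr}(\Gamma^{-1}\Sigma)\le p,$$
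and Markov's inequality gives the first claim. For a row $c^\top$ of $C$ and $x\in G'$, Cauchy–Schwarz gives
$$(c^\top\psi(x))^2\le R\,c^\top\Gamma c\le R\big(c^\top\Sigma c+3\tau\|c\|^2\big).$$
Sum over the rows. ∎

### 8.3 Latent Circuits

**Proof of Theorem 2.** The parameters in (3) and Lemma 1 give the running time. Choose $c$ large enough that also $\nu\le\delta^2$. By Lemma 2, the $B$ rounds discard probability at most $Bp/R=\varepsilon$.

Pad the circuit with empty blocks so that $L=B$. Write $z^{\le\ell}$ for the first $\ell$ blocks, $A_{\le\ell}$ for the corresponding rows of $A$, and $a_i^\top$ for row $i$. We prove by induction that
$$\|A_{\le\ell}h_\ell(x)-z^{\le\ell}(x)\|_\infty\le\delta\qquad\text{for all }x\in G_\ell. \tag{4}$$
The case $\ell=0$ is empty. Assume (4) for $\ell-1$, and write $H=G_{\ell-1}$.

*Step 1: restore the earlier gates.* For each gate $i$ in the first $\ell-1$ blocks, let
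$$\tilde z_i=S(a_i^\top h_{\ell-1}).$$
This is a cubic polynomial in $u_\ell$ with coefficient norm at most $5B^3$. The map $S$ sends $[-1/2,3/2]$ into $[0,1]$ and satisfies $S(1-v)=1-S(v)$. Also $S(v)\le4v^2$ for $|v|\le1/2$. Thus, on $H$, we have $\tilde z_i\in[0,1]$ and $|\tilde z_i-z_i|\le4\delta^2$.

*Step 2: form one system for the old and new gates.* Define
$$\widetilde M=\begin{pmatrix}I&0\\0&M_\ell(x,\tilde z)\end{pmatrix},\qquad \tilde b=\begin{pmatrix}\tilde z\\ b_\ell(x,\tilde z)\end{pmatrix},\qquad N=\widetilde MA_{\le\ell}.$$
Their entries are polynomials of degree at most $3r$ in $u_\ell$, and
$$|\widetilde M|+|\tilde b|\le k+5kB^3+B(5B^3)^r\le3B(5B^3)^r.$$
Hence $|\widetilde M|\le\Lambda$ and $|N|+|\tilde b|\le\Lambda$.

On $H$, replacing $z$ by $\tilde z$ changes a monomial of degree at most $r$ by at most $4r\delta^2$. The entries of $M_\ell$ and $b_\ell$ therefore change by at most $4rB\delta^2$ in total. We have $4k+4rB\le\Lambda$ and $\Lambda\delta^2\le1/2$. So (C2) gives, at every point of $H$,
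$$\|\widetilde Mz^{\le\ell}-\tilde b\|\le\Lambda\delta^2,\qquad \|\widetilde Mv\|\ge\tfrac12\|v\|\ \text{ for all }v. \tag{5}$$

*Step 3: transfer the system to the predictor.* We have
$$Ng-\tilde b=\widetilde M(A_{\le\ell}\,g-z^{\le\ell})+(\widetilde Mz^{\le\ell}-\tilde b).$$
By (C1) and (5), $\|Ng-\tilde b\|_H\le\Lambda\nu+\Lambda\delta^2\le2\Lambda\delta^2$. Put $\rho=Nh_\ell-\tilde b$. Lemma 1 and Proposition 1, with $t=3r$, give
$$\|\rho\|_H\le3\Lambda\delta^2.$$

*Step 4: make the bound pointwise.* We can write $\rho=C\,\Psi_{6r}(u_\ell,h_\ell)$ for a constant matrix with $|C|\le\Lambda$. For $x\in G_\ell$, Lemma 2 gives
$$\|\rho(x)\|^2\le R(9\Lambda^2\delta^4+3\Lambda^2\delta^4),\qquad\text{so}\qquad\|\rho(x)\|\le4\sqrt R\,\Lambda\delta^2 .$$
Finally,
$$\widetilde M(A_{\le\ell}h_\ell-z^{\le\ell})=\rho-(\widetilde Mz^{\le\ell}-\tilde b).$$
Together with (5) and (3), this yields
$$\|A_{\le\ell}h_\ell(x)-z^{\le\ell}(x)\|\le2(4\sqrt R+1)\Lambda\delta^2\le10R\Lambda\delta^2\le\delta .$$
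This proves (4). Taking $\ell=B$ and using $\delta\le\varepsilon$ completes the proof. ∎

**Proof of Proposition 2.** Let $u=(x,h_B)$, and let $h'$ be $\tau$-calibrated for $\Psi_{6r}(u,h')$ on $G$. Put $v=a^\top h'$ and $\tilde q=q(x,\tilde z)$, where $\tilde z$ is formed from $h_B$ as in Step 1.

On $G$, the value of $\tilde q$ is within $\Lambda\delta^2\le1/2$ of $q(x,z)$. Since $q(x,z)z'=0$, we obtain $\|\tilde q\,a^\top g\|_G\le2\Lambda\delta^2$. Proposition 1 with $N=\tilde q\,a^\top$ and $b=0$ gives $\|\tilde qv\|_G\le3\Lambda\delta^2$. Where $z'=0$, the value of $\tilde q$ has magnitude at least $1/2$, so
$$\|(1-z')v\|_G\le6\Lambda\delta^2 .$$

Because $z'\in\{0,1\}$,
$$(z'-v)^2=(z'-v)(1-v)+(1-z')v .$$
Write $z'-v=(z'-a^\top g)+a^\top(g-h')$. The expectation of the first summand on $G$ is then at most $(1+B)\nu+B(1+B)\tau\le\Lambda\delta^2$. Hence $\|z'-v\|_G^2\le7\Lambda\delta^2\le\varepsilon$. ∎

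### 8.4 Label Noise

Since $T$ is stochastic, the identity $v-t_i=(I-TA)v+T(Av-e_i)$ gives
$$\|v-t_i\|_1\le\|(I-TA)v\|_1+\|Av-e_i\|_1\qquad\text{for all }v. \tag{6}$$

**Proof of Corollary 2.** Take as gates the $k$ class indicators and $m$ gates that are identically zero. The indicators form a selector. The rows of $A$ and of $I-TA$ form an exact probe. Thus (C1) and (C2) hold with a bound polynomial in $B$.

Apply Theorem 2 with accuracy $\min\{\varepsilon/2,\,1/(20B^2)\}$. By (6), every $x\in G$ of class $i$ satisfies $\|h(x)-t_i\|_1\le1/(10B)$. For $i\ne j$, the equation $a_i^\top(t_i-t_j)=1$ gives $\|t_i-t_j\|_1\ge1/B$. Two points of $G$ therefore have the same class exactly when their predictions are within $1/(2B)$ in $\ell_1$.

Draw $\lceil(2k/\varepsilon)\log(2k/\beta)\rceil$ further inputs, and group those in $G$ by this rule. Assign a new point of $G$ to its matching group if there is one, and abstain in all other cases. With probability $1-\beta/2$, every class having probability at least $\varepsilon/(2k)$ inside $G$ is represented. The probability of abstention is then at most $\varepsilon$. ∎

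For the last proof we use the following consequence of Theorem 3 of Gillis and Vavasis (2014).

**Lemma 3 (successive projection).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $T$ have $k$ columns of norm at most one, with $\sigma_{\min}(T)\ge\sigma>0$, and let $\zeta\le c_0\sigma^3/\sqrt k$. Suppose that every point of a finite set is within $\zeta$ of the convex hull of the columns, and that every column is within $\zeta$ of a point of the set. Then the successive projection algorithm selects, in polynomial time, $k$ points that match the columns up to permutation and error $C_0\zeta/\sigma^2$.*

**Proof of Theorem 3.** Let $\xi=c_1\varepsilon/B^4$ for a sufficiently small absolute constant $c_1$, and let $\tau=\mu\xi^2/(216B^5)$.

Run Calibrate on $\mathcal X$ with the following tests. In each round, first draw fresh inputs $x_1,\dots,x_n$. Then use $\Psi_{2r}(x,h)$ together with the indicators of
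$$U_l=\{x:\|h(x)-h(x_l)\|_1\le2\xi\},\qquad l\in[n].$$
Lemma 1 applies, since its proof allows different tests in each round. There are at most $J=1+8m/\tau^2$ rounds, and we take $n=\lceil(2/\mu)\log(2kJ/\beta)\rceil$.

After the last round, estimate each $D(U_l)$ to accuracy $\mu/8$. Keep the center $h(x_l)$ if the estimate is at least $3\mu/8$. Apply successive projection to the kept centers.

*Step 1: the predictor is accurate on the anchor sets.* Define $N$ and $b$ by
$$N(x)v-b=\Big(\big(q_j(x)\,a_j^\top v\big)_{j\in[k]},\quad \sum_ja_j^\top v-1,\quad (I-TA)v\Big).$$
By (C3), $Ag$ is the posterior distribution of $Z$ and $g=TAg$. By (C4), the posterior of class $j$ vanishes almost surely where $q_j\ne0$. Thus $Ng=b$ almost surely. Also
$$|N|+|b|\le B^2+3B+1\le3B^2.$$
Proposition 1 shows that $\rho=Nh-b$ satisfies $\|\rho\|_{\mathcal X}^2\le9B^4\tau$.

On $E_i$, we have $|q_j(x)|\ge1$ for all $j\ne i$, and so
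$$\|Ah-e_i\|_1\le2\sum_{j\ne i}|q_j(x)\,a_j^\top h|+\Big|\sum_ja_j^\top h-1\Big|.$$
With (6), this gives $\|h-t_i\|_1\le2\|\rho\|_1$ on $E_i$. Since $\rho$ has at most $3B$ entries,
$$\mathbb E\big[\mathbf 1_{E_i}\|h-t_i\|_1^2\big]\le108B^5\tau=\mu\xi^2/2 .$$
By Markov's inequality and (C5), the set $F_i=\{x\in E_i:\|h(x)-t_i\|_1\le\xi\}$ has probability at least $\mu/2$.

*Step 2: every column is near a kept center.* In each round, the points $x_l$ are drawn after the current predictor is fixed. They miss a given set of probability at least $\mu/2$ with probability at most $e^{-n\mu/2}$. Take a union bound over all rounds and all $i$. With probability $1-\beta/2$, the last round has a point $x_l\in F_i$ for every $i$. For that point, $F_i\subseteq U_l$, so its center is kept, and it lies within $\xi$ of $t_i$.

*Step 3: every kept center is near the convex hull.* A kept center has $D(U_l)\ge\mu/4$. Calibration for the indicator of $U_l$ gives
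$$\big\|\mathbb E[Y-h\mid X\in U_l]\big\|_1\le4m\tau/\mu\le\xi .$$
Hence $h(x_l)$ is within $3\xi$ of $\mathbb E[Y\mid X\in U_l]$, which is a convex combination of the columns of $T$.

Since $AT=I$, we have $\sigma_{\min}(T)\ge1/B$. Lemma 3 applies with $\sigma=1/B$ and $\zeta=3\xi$, and gives error at most $3C_0B^2\xi\le\varepsilon$. ∎
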